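# A short proof of the consistency of the $\alpha$-trimming of a probability

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of the theorem of Cascos and López-Díaz that the $\alpha$-trimmings of empirical probabilities converge almost surely, in the Painlevé–Kuratowski sense, to that of the population. The mass to be trimmed from the sample is shared out among dyadic cubes in proportion to their surplus. No densities, couplings, stopping times or compactness arguments are needed.

## 1. Introduction

A depth-trimmed region describes the centre of a multivariate distribution by a set rather than a point. Several such regions are built by discarding a fixed fraction of the mass in every possible way. Examples are the zonoid regions of Koshevoy and Mosler [8] and the integral trimmed regions of Cascos and López-Díaz [4]. The probabilities obtained in this way form the $\alpha$-trimming of the distribution. The main theorem of Cascos and López-Díaz [5, Theorem 12] asserts that its empirical version is strongly consistent.

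The difficulty lies in approximating a given trimmed version of the population by trimmed versions of the sample. In [5], the sample is reweighted by a density at those random times at which the normalized weights are admissible. The remaining times are filled in by means of a lemma on stopping times, and tightness and a countable dense subset are then brought in. That lemma does not hold as stated; see Remark 8.

The simplest earlier argument that we know is that of Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [2, Section 5.2]; see also [1]. It applies to any weakly convergent sequence. The sequence is represented by almost surely convergent random variables, and the underlying probability space is reweighted by a Radon–Nikodym derivative. The deduction is brief because the matching of masses is left to Skorohod's representation theorem. The usual proof of that theorem [3, Theorem 6.7] constructs partitions with null boundaries, selects one for each index by a diagonal argument, and assembles conditional distributions on an infinite product space. To reach empirical probabilities, Varadarajan's theorem [10] on their weak convergence is also required.

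Here, all of this is replaced by one rule of proportional sharing, which yields the weights of the sample points in finitely many steps. Its guarantee holds at all scales at once, so no diagonal argument arises. Beyond the basic limit theorems for integrals, the proof uses only the strong law of large numbers for relative frequencies and two textbook facts, stated below.

We write $\mathcal P$ for the set of Borel probabilities on $\mathbb R^d$, and $Q_n\to Q$ for weak convergence, that is, convergence of the integrals of all bounded continuous functions. The two facts are the following (Billingsley [3, Theorems 2.1 and 1.1]).

- **(A)** If $\liminf_n Q_n(G)\ge Q(G)$ for every open set $G$, then $Q_n\to Q$.
- **(B)** For every Borel set $B$, $Q(B)=\sup\{Q(F):F\subset B,\ F\text{ closed}\}$.

**Definition 1.** *For $P\in\mathcal P$ and $\alpha\in(0,1]$, the $\alpha$-trimming of $P$ is*
$$P^\alpha=\{Q\in\mathcal P: Q(B)\le\alpha^{-1}P(B)\text{ for every Borel set }B\}.$$

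Let $X_1,X_2,\ldots$ be independent random vectors with distribution $P$. Their empirical probabilities are $P_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$.

The lower limit $\liminf_n A_n$ of a sequence of sets consists of the limits of sequences $a_n\in A_n$. The upper limit $\limsup_n A_n$ consists of the limits of sequences $a_{n_k}\in A_{n_k}$ with $n_1<n_2<\cdots$. When the two agree, their common value is the Painlevé–Kuratowski limit $\lim_n A_n$. For subsets of $\mathcal P$, these notions refer to weak convergence.

Section 2 contains the proof of the consistency theorem. Its consequence for depth-trimmed regions is recalled in Section 3.

## 2. Dyadic trimming of empirical probabilities

Our goal is to prove that, almost surely,
$$\limsup_n P_n^\alpha\subset P^\alpha\subset\liminf_n P_n^\alpha .$$
We begin with a criterion for weak convergence, then give the rule for trimming a sample, and end with the two inclusions.

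Let $\mathcal C_0=\{\mathbb R^d\}$ and, for $k\ge1$, let
$$\mathcal C_k=\{2^{-k}(z+[0,1)^d):z\in\mathbb Z^d\}.$$
The members of $\mathcal C_k$ are called *cubes* of generation $k$; in particular, $\mathbb R^d$ counts as a cube. Each cube is partitioned by the cubes of the next generation that it contains, which are called its *children*. There are countably many cubes.

The first result is a standard criterion (compare [3, Theorem 2.2]).

**Lemma 2.** *Let $Q,Q_1,Q_2,\ldots\in\mathcal P$. If $\liminf_n Q_n(C)\ge Q(C)$ for every cube $C$, then $Q_n\to Q$.*

**Proof.** An open set $G$ is the disjoint union of the maximal cubes $C_j$ contained in it. By Fatou's lemma,
$$\liminf_n Q_n(G)\ge\sum_j\liminf_n Q_n(C_j)\ge Q(G),$$
and (A) applies. □

The next proposition is the core of the proof. It says that a sample can be trimmed so that every cube receives its target mass or, failing that, all the mass available in it. Passing mass down the tree of dyadic cubes is a classical device, familiar from Frostman's lemma (see Mattila [9, Chapter 8]) and from the transport bounds of Dereich, Scheutzow and Schottstedt [7]. Explicit trimmings of uniform samples were constructed by a different method by del Barrio and Matrán [6].

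**Proposition 3.** *Let $H,Q\in\mathcal P$, where $H$ has finite support, and let $\alpha\in(0,1]$. There exists $R\in H^\alpha$ such that*
$$R(C)\ge\min\{Q(C),\alpha^{-1}H(C)\}\qquad\text{for every cube }C.\tag{1}$$

**Proof.** Define the *surplus* of a cube by $s(C)=(H(C)-\alpha Q(C))^+$, and let $S(C)$ be the sum of the surpluses of its children. Since the positive part is subadditive,
$$s(C)\le S(C)\le H(C).$$

We must remove mass $1-\alpha$ from $H$. Put $t(\mathbb R^d)=1-\alpha=s(\mathbb R^d)$, and let each cube $C$ divide its share $t(C)$ among its children $D$ in proportion to their surpluses:
$$t(D)=\frac{t(C)}{S(C)}\,s(D),$$
with $t(D)=0$ if $S(C)=0$. If $t(C)\le s(C)$, then $t(C)\le S(C)$, so $t(D)\le s(D)$ and the shares $t(D)$ add up to $t(C)$. By induction, every cube satisfies
$$0\le t(C)\le s(C)\le H(C),\qquad t(C)=\sum_{D\text{ child of }C}t(D).\tag{2}$$
In particular, $t$ vanishes on cubes that contain no atom of $H$.

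Choose $m$ so that no cube of $\mathcal C_m$ contains two atoms of $H$. Let $T$ be the measure that places at each atom the share of the cube of $\mathcal C_m$ containing it. Then $T\le H$, and $T=t$ on $\mathcal C_m$. By (2), $T=t$ on all earlier generations. The same is true on later generations, since from generation $m$ onwards a cube containing an atom passes its whole share to the child containing that atom.

Thus $T$ has total mass $1-\alpha$, and $R=\alpha^{-1}(H-T)$ is a probability in $H^\alpha$. For every cube $C$,
$$\alpha R(C)=H(C)-t(C)\ge H(C)-s(C)=\min\{\alpha Q(C),H(C)\}.\qquad\square$$

Randomness enters only through the strong law of large numbers. As there are countably many cubes, the event
$$\Omega_0=\Big\{\lim_n P_n(C)=P(C)\text{ for every cube }C\Big\}$$
has probability one.

**Theorem 4.** *On $\Omega_0$, the inclusion $P^\alpha\subset\liminf_n P_n^\alpha$ holds for every $\alpha\in(0,1]$.*

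**Proof.** Let $Q\in P^\alpha$. For each $n$, let $Q_n\in P_n^\alpha$ be given by Proposition 3 with $H=P_n$. For every cube $C$,
$$\liminf_n Q_n(C)\ge\min\{Q(C),\alpha^{-1}P(C)\}=Q(C).$$
Hence $Q_n\to Q$ by Lemma 2. □

The other inclusion is the usual observation that domination survives weak limits (compare [5, Theorem 11]).

**Theorem 5.** *On $\Omega_0$, the inclusion $\limsup_n P_n^\alpha\subset P^\alpha$ holds for every $\alpha\in(0,1]$.*

**Proof.** Lemma 2 gives $P_n\to P$. Suppose that $Q_{n_k}\in P_{n_k}^\alpha$ and $Q_{n_k}\to Q$. For a nonempty closed set $F$, the functions $f_j(x)=(1-j\operatorname{dist}(x,F))^+$ are bounded and continuous, and they decrease to the indicator of $F$. We have
$$Q(F)\le\int f_j\,dQ=\lim_k\int f_j\,dQ_{n_k}\le\alpha^{-1}\lim_k\int f_j\,dP_{n_k}=\alpha^{-1}\int f_j\,dP .$$
Letting $j\to\infty$ gives $Q(F)\le\alpha^{-1}P(F)$. By (B), this inequality extends to all Borel sets. □

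A lower limit is always contained in the upper limit, so Theorems 4 and 5 prove the main theorem of [5], with one null set serving for all $\alpha$.

**Theorem 6.** *For every $P\in\mathcal P$, with probability one,*
$$\lim_n P_n^\alpha=P^\alpha\qquad\text{for all }\alpha\in(0,1],$$
*where the limit is the Painlevé–Kuratowski limit for the weak topology.*

The following two remarks play no part in the proof.

**Remark 7.** The probability $Q_n$ in Theorem 4 is computed from $Q$, $\alpha$ and the sample, without reference to $P$. Moreover, (1) gives the finite-sample bound
$$Q(C)-Q_n(C)\le\alpha^{-1}\big(P(C)-P_n(C)\big)^+$$
for all cubes $C$, uniformly in $Q\in P^\alpha$.

**Remark 8.** Let $g=dQ/dP$, and let $n_1<n_2<\cdots$ be the times at which $W_n=\sum_{i\le n}(g(X_i)-1)$ is nonnegative. The argument in [5] relies on the claim that $n_{k+1}/n_k\to1$ almost surely (Lemma 6 and Proposition 8 there). This can fail.

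Take $\alpha=1/2$, let $P$ be uniform on two points, and let $Q$ be concentrated at one of them. Then $W_n$ is a simple symmetric random walk. The event $E_n=\{W_j<0\text{ for }n\le j\le2n\}$ contains
$$\{W_n\le-2\sqrt n\}\cap\Big\{\max_{j\le n}|W_{n+j}-W_n|<2\sqrt n\Big\}.$$
Independence, the central limit theorem and Kolmogorov's maximal inequality give $\liminf_n\Pr(E_n)\ge\frac34\Phi(-2)>0$, where $\Phi$ is the standard normal distribution function. So, with positive probability, infinitely many $E_n$ occur, and then $n_{k+1}>2n_k$ infinitely often.

## 3. Application to depth-trimmed regions

We finish with the consistency of location trimmed regions [5, Theorem 14]. The definition and the deduction are those of Cascos and López-Díaz. Their separate result on integral trimmed regions [5, Theorem 16] is not treated here.

**Definition 9.** *For a location estimate $L:\mathcal P\to\mathbb R^d$ and $\alpha\in(0,1]$, the location $\alpha$-trimmed region of $P$ is the image $\mathrm D_L^\alpha(P)=L(P^\alpha)$.*

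In this section only, we use Prohorov's theorem: a subset of $\mathcal P$ is relatively compact if and only if it is tight [3, Theorems 5.1 and 5.2].

**Theorem 10.** *Let $P\in\mathcal P$. With probability one,*
$$\lim_n\mathrm D_L^\alpha(P_n)=\mathrm D_L^\alpha(P)$$
*for every $\alpha\in(0,1]$ and every weakly continuous $L$.*

**Proof.** We work on $\Omega_0$. If $Q\in P^\alpha$, Theorem 4 provides $Q_n\in P_n^\alpha$ with $Q_n\to Q$. Then $L(Q_n)\to L(Q)$, so $L(Q)$ belongs to the lower limit.

Now let $x=\lim_k L(Q_{n_k})$ with $Q_{n_k}\in P_{n_k}^\alpha$. The convergent sequence $\{P_n\}_n$ is tight, and the bound $Q_{n_k}\le\alpha^{-1}P_{n_k}$ makes $\{Q_{n_k}\}_k$ tight as well. A subsequence therefore converges to some $Q$, which lies in $P^\alpha$ by Theorem 5. By continuity, $x=L(Q)\in\mathrm D_L^\alpha(P)$. □

## References

[1] Álvarez-Esteban, P.C., del Barrio, E., Cuesta-Albertos, J.A. and Matrán, C. (2011). Uniqueness and approximate computation of optimal incomplete transportation plans. *Ann. Inst. H. Poincaré Probab. Statist.* **47** 358–375.

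[2] Álvarez-Esteban, P.C., del Barrio, E., Cuesta-Albertos, J.A. and Matrán, C. (2018). Wide consensus aggregation in the Wasserstein space. Application to location-scatter families. *Bernoulli* **24** 3147–3179. Section numbering as in arXiv:1511.05350.

[3] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. New York: Wiley.

[4] Cascos, I. and López-Díaz, M. (2005). Integral trimmed regions. *J. Multivariate Anal.* **96** 404–424.

[5] Cascos, I. and López-Díaz, M. (2008). Consistency of the $\alpha$-trimming of a probability. Applications to central regions. *Bernoulli* **14** 580–592. arXiv:0805.2219.

[6] del Barrio, E. and Matrán, C. (2013). The empirical cost of optimal incomplete transportation. *Ann. Probab.* **41** 3140–3156.

[7] Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: Approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 1183–1203.

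[8] Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* **25** 1998–2017.

[9] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge Univ. Press.

[10] Varadarajan, V.S. (1958). On the convergence of sample probability distributions. *Sankhyā* **19** 23–26.
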